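# On Stable Conditional Independence for Positive Measures: A Walk-Based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative to all discrete probability measures, implication between stable conditional independence (CI) statements amounts to an inclusion of semi-lattices, has a finite axiomatization, and is coNP-complete. The counter-models behind these facts contain zeros. We ask what happens when the measures are strictly positive, with arbitrary finite domains. Positive measures are associated with walks through the set of variables, which yields a criterion for falsifying implications. It is shown that, for stable antecedents and positive measures, (1) this criterion is exact and can be tested in polynomial time if every antecedent omits at most one variable, (2) no inference system with a bounded number of antecedents per rule is sound and complete, even for such statements, and (3) the implication problem for arbitrary stable statements is PSPACE-hard. Whether the criterion is always exact is left open.

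## 1 Introduction

A conditional independence is *stable* if it survives every enlargement of its conditioning set (Matúš [7], de Waal and van der Gaag [1]). Stable statements are a tame part of a difficult theory. For general CI statements and discrete measures, implication has no finite axiomatization (Studený [17]) and is undecidable (Li [6], Kühne and Yashfe [4]). For stable statements, Niepert, Van Gucht, and Gyssens [8] showed that implication is an inclusion of semi-lattices and is axiomatized by a system $\mathcal A$ of six rules. They later proved that it is coNP-complete [9].

When the inclusion fails, a counter-model is obtained by letting some variables share one fair coin. Such a measure is excluded in the many applications that assume *strictly positive* probabilities. It is therefore natural to ask which rules must be added to $\mathcal A$ under this assumption. The known cases suggest a short answer. For saturated statements, which are always stable, positivity adds only the *intersection* rule, and implication becomes separation in a graph (Geiger and Pearl [3]). Graphs also result when stability and intersection are combined with a disjunctive transitivity property (Pearl [10], Sadeghi [11]), as happens for positive measures that are totally positive (Fallat et al. [2]). Positive measures do obey further rules (Spohn [14]), and their CI structures are not yet classified on four variables (Šimeček [13]). We are not aware of earlier work on their stable implication problem.

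We show that no finite set of additional rules suffices. This is already so for *nearly saturated* antecedents, which omit at most one variable. For these we nevertheless solve the implication problem completely and in polynomial time, extending the theorem of Geiger and Pearl. For arbitrary stable antecedents the problem is PSPACE-hard. Unless NP = PSPACE, then, invalid instances have no short certificates like those supplied by the semi-lattices.

Our counter-models come from *walks*. Geiger and Pearl run a Markov chain along a path. We let the chain return to a variable many times and give that variable one coordinate per visit. Valid implications come from splitting the vertices of a Markov network without changing a given marginal. The proof of non-axiomatizability follows the pattern used by Studený [17], that of a set closed under all short rules, but needs a new set, since his rules are derivable in $\mathcal A$.

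## 2 Stable CI Statements and Semi-Lattices

We first fix the notation and recall the result for arbitrary measures. Throughout, $S$ is a finite set of variables. Juxtaposition denotes union, and elements are identified with singletons. All measures are defined on products of finite domains, which may differ from measure to measure. A measure is *positive* if every point of the product has positive probability.

**Definition 2.1.** A *CI statement* is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. It is *trivial* if $A$ or $B$ is empty, *elementary* if $|A|=|B|=1$, *saturated* if $ABC=S$, and *nearly saturated* if $|S-ABC|\le 1$.

**Definition 2.2.** A measure $P$ *satisfies* $I(A,B|C)$ if $A$ and $B$ are independent given $C$ under $P$. It *stably satisfies* $I(A,B|C)$ if it satisfies $I(A,B|CD)$ for all $D\subseteq S-ABC$. We write $\mathcal C\models^+c$ if every positive measure that stably satisfies all statements in $\mathcal C$ satisfies $c$.

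The relation $\models^+$ is unchanged if $c$ is also required to hold stably. Indeed, conditioning on a value of $D$ and then replacing the variables in $D$ by independent fair coins preserves both positivity and the stable satisfaction of $\mathcal C$.

| Rule | Name |
|---|---|
| $I(A,B\mid C)\to I(B,A\mid C)$ | **Symmetry** |
| $I(A,BD\mid C)\to I(A,B\mid C)$ | **Decomposition** |
| $I(A,BD\mid C)\to I(A,B\mid CD)$ | **Weak union** |
| $I(A,B\mid CD)\wedge I(A,D\mid C)\to I(A,BD\mid C)$ | **Contraction** |
| $I(A,B\mid C)\wedge I(A,B\mid CDE)\wedge I(D,E\mid AC)\wedge I(D,E\mid BC)\to I(D,E\mid C)$ | **Studený's rule** |
| $I(A,B\mid CD)\wedge I(A,D\mid BC)\to I(A,BD\mid C)$ | **Intersection** |

Figure 1: Intersection holds for positive measures, the other rules for all measures [10, 16].

By weak union and decomposition, a measure that stably satisfies $I(A,B|C)$ stably satisfies every CI statement $I(A',B'|C')$ with $A'\subseteq A$, $B'\subseteq B$, and $C'\supseteq C$. We use this without comment. We also use the Hammersley–Clifford theorem (Lauritzen [5]): if a positive measure satisfies $I(u,v|S-uv)$ for all non-adjacent $u,v$ of a graph on $S$, then it is a product of positive factors, each depending on the variables of one clique.

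**Definition 2.3.** The statement $c=I(A,B|C)$ *forbids* a set $T\subseteq S$ if $T$ meets $A$, meets $B$, and avoids $C$. The *semi-lattice* $\mathcal L(c)$ consists of the complements of the sets that $c$ forbids. A set $\mathcal C$ of statements forbids $T$ if one of its members does, and $\mathcal L(\mathcal C)=\bigcup_{c\in\mathcal C}\mathcal L(c)$.

System $\mathcal A$ consists of the trivial statements, symmetry, decomposition, contraction, *strong union* $I(A,B|C)\to I(A,B|CD)$, and *strong contraction*, which is Studený's rule without its second antecedent.

**Theorem 2.4** (Niepert, Van Gucht, and Gyssens [8]). *The following are equivalent: (1) every discrete measure that stably satisfies $\mathcal C$ satisfies $c$; (2) $\mathcal L(\mathcal C)\supseteq\mathcal L(c)$; and (3) $c$ is derivable from $\mathcal C$ in $\mathcal A$.*

## 3 Walk-Based Framework

In this section we associate positive measures with walks and derive a falsification criterion from them.

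### 3.1 Measures of Walks

**Definition 3.1.** A *walk* is a finite sequence $\omega=w_1\cdots w_m$ of variables, with repetitions allowed. A *segment* is a subsequence $w_i\cdots w_j$ of consecutive entries. The walk *satisfies* $I(A,B|C)$ if every segment with one end in $A$ and the other in $B$ contains a variable of $C$.

Equivalently, $\omega$ satisfies $c$ if $c$ does not forbid the set of variables of any segment.

**Proposition 3.2.** *For every walk $\omega$ there is a positive measure $P_\omega$ that satisfies exactly the CI statements satisfied by $\omega$, and it satisfies them stably.*

*Proof.* Let $Y_1,\dots,Y_m$ be a binary Markov chain with uniform initial distribution and transition matrix $M=\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Let the variable $v$ be the tuple $(Y_i : w_i=v)$, or an independent fair coin if $v$ does not occur in $\omega$. Each $Y_i$ belongs to exactly one variable, so the resulting measure $P_\omega$ is positive.

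Fix $I(A,B|C)$ and condition on a value of $C$. The positions not occupied by $C$ fall into maximal runs, which are conditionally independent. If $\omega$ satisfies the statement, no run contains variables from both $A$ and $B$, so $P_\omega$ satisfies it. Otherwise some run contains positions $i<j$, one occupied by $A$ and the other by $B$. The conditional distribution of $(Y_i,Y_j)$ is the matrix $M^{j-i}$ with its rows and columns scaled by positive numbers. This matrix has rank two, so $Y_i$ and $Y_j$ are dependent.

Finally, a walk that satisfies $I(A,B|C)$ also satisfies $I(A,B|CD)$. □

### 3.2 The Walk-Exclusion Criterion

**Corollary 3.3.** *If some walk satisfies $\mathcal C$ but not $c$, then $\mathcal C\not\models^+c$.*

We call this the *walk-exclusion criterion*. Lattice exclusion asks for a single set outside $\mathcal L(\mathcal C)$, whereas walk exclusion asks for one such set per segment. Repeated visits produce large domains, and the next result shows that large domains cannot be avoided. Without positivity, binary variables always suffice.

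**Proposition 3.4.** *For $|S|=3k$ there is an instance with $\mathcal C\not\models^+c$ such that every positive counter-model has a variable with at least $2^k$ values.*

*Proof.* Let $S=\{h,z_1,\dots,z_m\}$ with $m=3k-1$. Let $\mathcal C$ consist of $I(z_i,z_j|h)$ for $i\ne j$ and $I(z_i,z_l|z_j)$ for $i<j<l$, and let $c=I(z_1,z_m|\emptyset)$. The walk $z_1\,h\,z_2\,h\cdots h\,z_m$ satisfies $\mathcal C$ but not $c$.

Take any positive counter-model. By Hammersley–Clifford, its marginal on the $z_j$ has the form $\prod_j\psi_j(z_j,z_{j+1})$. Each matrix $\psi_j$ has rank at least two, since otherwise $c$ would hold. Fix values of $z_3,z_6,\dots$ and view the marginal as a matrix with rows indexed by $z_1,z_4,\dots$ and columns by $z_2,z_5,\dots$. Up to positive scaling of rows and columns, it is $\psi_1\otimes\psi_4\otimes\cdots\otimes\psi_{3k-2}$, so its rank is at least $2^k$. Again by Hammersley–Clifford, the $z_j$ are mutually independent given $h$. The matrix is therefore a sum of rank-one matrices, one for each value of $h$. □

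## 4 Nearly Saturated Statements - Exactness of the Criterion

We now prove that walks capture all counter-models when the antecedents are nearly saturated. The main step is a family of inference rules for positive measures.

### 4.1 Splitting Vertices

**Lemma 4.1** (Splitting). *Let $G$ be a graph on $S$ whose edges are colored red and blue, with no triangle containing both colors. Let $A$ and $B$ be disjoint sets such that no blue edge meets $A$ and no red edge meets $B$. Suppose that a positive measure $P$ satisfies*

*(1) $I(u,v|S-uv)$ whenever $u$ and $v$ are non-adjacent, and*

*(2) $I(u,v|S-uwv)$ whenever $uw$ is a red edge and $wv$ is a blue edge.*

*Then $P$ satisfies $I(A,B|\emptyset)$.*

*Proof.* By (1), $P$ is a product of positive clique factors. Every clique with at least two vertices is monochromatic. Let $\beta$ be the product of the factors of blue cliques and of singletons in $B$, and let $\rho$ be the product of the other factors. Then $P=\rho\beta$, where $\rho$ does not depend on $B$ and $\beta$ does not depend on $A$.

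Let $W=S-AB$ and $w\in W$. Write $\rho_w(\xi,y)$ for the product of the factors of $\rho$ that involve $w$. Here $\xi$ is a value of $w$, and $y$ is a vector of values of its red neighbors. Define $\beta_w(\xi,z)$ likewise, with $z$ a vector of values of its blue neighbors. These two sets of neighbors are disjoint. Put
$$t_w(y,z)=\sum_\xi\rho_w(\xi,y)\,\beta_w(\xi,z).$$
The marginal of $P$ on $S-w$ is $t_w$ times the factors that do not involve $w$.

Let $u$ be a red and $v$ a blue neighbor of $w$. By (2), the logarithm of this marginal has vanishing mixed differences in the coordinates $u$ and $v$. Since $u$ and $v$ are non-adjacent, no clique factor involves both. Hence the mixed differences of $\log t_w$ in $u$ and $v$ vanish as well. Fix reference vectors $y^\circ,z^\circ$. Changing one coordinate at a time gives
$$t_w(y,z)\,t_w(y^\circ,z^\circ)=t_w(y,z^\circ)\,t_w(y^\circ,z).$$
With $p_w(\xi)=\beta_w(\xi,z^\circ)$ and $q_w(\xi)=\rho_w(\xi,y^\circ)/t_w(y^\circ,z^\circ)$, this says that, for all $y$ and $z$,
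$$\sum_\xi\rho_w(\xi,y)\,\beta_w(\xi,z)=\sum_{\xi,\xi'}\rho_w(\xi,y)\,\beta_w(\xi',z)\,p_w(\xi)\,q_w(\xi').\tag{$*$}$$

Now fix values $\mathbf a$ of $A$ and $\mathbf b$ of $B$. For $U\subseteq W$ define
$$Z_U=\sum_{x,x'}\rho(x)\,\beta(x')\prod_{w\in U}p_w(x_w)\,q_w(x'_w).$$
The sum is over all pairs of vectors of values of $S$ that extend $\mathbf a$ and $\mathbf b$ and agree on $W-U$. Thus $Z_\emptyset=P(\mathbf a,\mathbf b)$.

For $w\in W-U$, fix all coordinates other than those of $w$, and apply $(*)$ with $y$ read from $x$ and $z$ read from $x'$. This gives $Z_U=Z_{Uw}$. Hence $P(\mathbf a,\mathbf b)=Z_W$. In $Z_W$ the sums over $x$ and $x'$ separate. The first does not depend on $\mathbf b$, and the second does not depend on $\mathbf a$. □

**Example 4.2.** Let $S=\{a,b,u,v\}$, with red edges $au,av$ and blue edges $bu,bv$. The lemma gives
$$I(a,b|uv)\wedge I(u,v|ab)\wedge I(a,b|u)\wedge I(a,b|v)\to I(a,b|\emptyset),$$
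a form of a property due to Spohn [14]. The antecedents forbid only $ab$, $uv$, $abu$, and $abv$. By Theorem 2.4, together with their symmetric versions and the trivial statements they form a set closed under $\mathcal A$. Intersection adds nothing to this set. So $\mathcal A$ with intersection is not complete for $\models^+$.

### 4.2 Strands

**Definition 4.3.** The graph $G_{\mathcal C}$ on $S$ has as edges the two-element sets not forbidden by $\mathcal C$. A *turn* is a triple $u,w,v$ of distinct vertices such that $uw$ and $wv$ are edges. It is *blocked* if $\mathcal C$ forbids the set $uwv$, and *open* otherwise. For $C\subseteq S$, the *strands* of $G_{\mathcal C}-C$ are the classes of the smallest equivalence relation on its edges that relates the two edges of every open turn.

Blocked turns are forbidden transitions in the graph-theoretic sense (Szeider [18]), but our walks may retrace an edge.

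Suppose that $I(A',B'|C')\in\mathcal C$ forbids the set of a turn $u,w,v$. It then forbids a two-element subset, which can only be $uv$. Thus $u$ and $v$ are non-adjacent, one lies in $A'$ and the other in $B'$, and $C'\subseteq S-uwv$.

**Theorem 4.4.** *Let $\mathcal C$ be a set of nearly saturated statements, and let $c=I(A,B|C)$ be any CI statement. The following are equivalent, and can be tested in polynomial time:*

*(1) $\mathcal C\models^+c$;*

*(2) every walk that satisfies $\mathcal C$ satisfies $c$; and*

*(3) no strand of $G_{\mathcal C}-C$ has both an edge meeting $A$ and an edge meeting $B$.*

*Proof.* Statement (1) implies (2) by Corollary 3.3.

Suppose that (3) fails. Then there are edges $e_0,\dots,e_r$ of $G_{\mathcal C}-C$ such that $e_0$ meets $A$, $e_r$ meets $B$, and consecutive edges form open turns. Traverse these edges in order. Whenever the next turn is at the other end of the current edge, first traverse the current edge backwards. The resulting walk avoids $C$ and meets $A$ and $B$, so it violates $c$.

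To see that it satisfies $I(A',B'|C')\in\mathcal C$, suppose not, and take a shortest violating segment. Its inner entries lie in $S-A'B'C'$, which has at most one element. Consecutive entries of the walk differ, so the segment has two or three entries. It is therefore a forbidden edge or a blocked turn, and the walk contains neither. Hence (2) implies (3).

Now assume (3), and let $P$ be a positive measure that stably satisfies $\mathcal C$. Color red the strands that have an edge meeting $A$, and color the other strands blue. No blue edge meets $A$, and by (3) no red edge meets $B$. Every turn of $G_{\mathcal C}-C$ with edges of both colors is blocked. In particular, no triangle has both colors.

By stability, $P$ satisfies $I(u,v|S-uv)$ for every non-edge $uv$, and $I(u,v|S-uwv)$ for every blocked turn $u,w,v$. So Lemma 4.1 applies to the graph $G_{\mathcal C}-C$ and to $P$ conditioned on any value of $C$. This gives (1).

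Finally, the edges and open turns are found by inspecting all pairs and triples of variables, and the strands by a connectivity search. □

**Remark 4.5.** If $\mathcal C$ is saturated, no turn is blocked, and (3) is ordinary graph separation, as in [3]. The proof that (3) implies (1) does not use near saturation. So (3) is a polynomial time sufficient condition for validity for every $\mathcal C$.

## 5 Stable Statements - No Finite Inference System

In this section we show that the rules of Lemma 4.1 cannot be reduced to rules of bounded size.

**Definition 5.1.** An inference system is *$k$-ary* if every instance of its rules has at most $k$ antecedents. It is *sound* for $\models^+$ if $\mathcal E\models^+c$ for every instance with antecedents $\mathcal E$ and consequent $c$.

Every finite list of rules in the style of Figure 1 is $k$-ary for some $k$. A rule that is valid for positive measures without any assumption of stability is, a fortiori, sound in this sense.

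### 5.1 A Two-Colored Graph

Fix $k\ge1$ and $N=2^d\ge256k^2$, and put $s=\sqrt N+1$. Then
$$N/4-1>2ks.$$
Let $G$ be the complete bipartite graph with sides
$$V_1=\{\ell_x : x\in\mathbb F_2^d\}\cup\{b\},\qquad V_2=\{r_y : y\in\mathbb F_2^d,\ y\ne0\}.$$
Color $\ell_xr_y$ red if $x\cdot y=0$ and blue otherwise, and color all edges at $b$ blue. All edges at $a=\ell_0$ are red. Let $S=V_1V_2$, so that $|S|=2N$, and let $S_0=S-ab$.

**Lemma 5.2.** *(1) If there is no red edge between $X\subseteq V_1$ and $Y\subseteq V_2$, then $|X|\le s$ or $|Y|\le s$.*

*(2) If $E\subseteq S$ has at most $2ks$ elements in $S_0$, then $S_0-E$ is connected in each color. Moreover, $S-E-b$ is connected in red and $S-E-a$ is connected in blue.*

*Proof.* The first part is Lindsey's lemma. The matrix $((-1)^{x\cdot y})$ has operator norm $\sqrt N$ and is constant on $(X-b)\times Y$. Hence $|X-b|\,|Y|\le N$.

For the second part, distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So any two vertices on the same side of $S_0$ have at least $N/4-1$ common neighbors in $S_0$ in each color, and one of these lies outside $E$. This proves that $S_0-E$ is connected in each color and meets $V_2$. Finally, $a$ is joined to all of $V_2$ in red, and $b$ in blue. □

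Let $\mathcal D$ consist of the trivial statements and all statements $I(A,B|C)$ such that $C\ne\emptyset$ and $C$ separates $A$ from $B$ both in the red graph and in the blue graph. Every walk along edges of a single color satisfies $\mathcal D$.

**Lemma 5.3.** *For each nontrivial $\sigma=I(A,B|C)\in\mathcal D$ there is a set $D_\sigma$ of at most $2s$ vertices that meets every walk from $A$ to $B$ along edges of $G-C$, whatever their colors.*

*Proof.* Let $X\supseteq A$ be the union of the red components of $G-C$ that meet $A$, and let $Y=S-C-X$. Then $Y\supseteq B$. Write $X_i=X\cap V_i$ and $Y_i=Y\cap V_i$.

No red edge joins $X$ and $Y$. By Lemma 5.2(1), one of $X_1,Y_2$ and one of $Y_1,X_2$ has at most $s$ elements. Let $D_\sigma$ be the union of these two small sets. It is $X$, $Y$, $V_1-C$, or $V_2-C$. Each of these four sets meets every walk in question. □

### 5.2 Closure under Short Rules

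**Proposition 5.4.** *If $\mathcal E\subseteq\mathcal D$, $|\mathcal E|\le k$, and $\mathcal E\models^+c$, then $c\in\mathcal D$.*

*Proof.* Let $c\notin\mathcal D$. By Corollary 3.3, it suffices to find a walk that satisfies $\mathcal E$ but not $c$. If a monochromatic path violates $c$, we are done. Otherwise the conditioning set of $c$ is empty, and its other two sets are separated in both colors. By Lemma 5.2(2) with $E=\emptyset$, one of these sets is $\{b\}$ and the other is $\{a\}$. So we may assume that $c=I(a,b|\emptyset)$.

Let $D$ be the union of the sets $D_\sigma$ over the nontrivial $\sigma\in\mathcal E$, and let $S_1=S_0-D$. Then $|D|\le2ks$. By Lemma 5.2(2), there is a walk $\omega$ in $G$ that has $a$ and $b$ only as its ends and consists of four consecutive parts:

1. a red part that starts at $a$ and visits all of $S_0$;
2. a red part that stays in $S_1$ and visits all of $S_1$;
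3. a blue part that stays in $S_1$ and visits all of $S_1$;
4. a blue part that visits all of $S_0$ and ends at $b$.

This walk violates $c$. Suppose that a segment $\tau$ violates some $\sigma=I(A,B|C)\in\mathcal E$. Since $\sigma\in\mathcal D$, the segment uses both colors. So it contains the position where the second and third parts meet. It also meets $D_\sigma$, which is disjoint from $S_1$. Hence $\tau$ contains the whole second part or the whole third part, and thus every variable in $S_1$.

As $\tau$ avoids $C$, it follows that $C\cap S_0\subseteq D$. Apply Lemma 5.2(2) with $E=C$. Since $C$ separates $A$ from $B$ in both colors, one of $A,B$ is $\{b\}$ and the other is $\{a\}$. But then $\tau=\omega$, which contains every variable, while $C\neq\emptyset$. This contradiction shows that $\omega$ satisfies $\mathcal E$. □

We can now prove the main result of this section.

**Theorem 5.5.** *Let $k\ge 1$, and let $|S|$ be a power of two with $|S|\ge512k^2$. There are a set $\mathcal C$ of elementary, nearly saturated statements and a statement $c$ such that $\mathcal C\models^+c$, but no $k$-ary system that is sound for $\models^+$ derives $c$ from $\mathcal C$. In particular, $\models^+$ has no finite, sound and complete inference system.*

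*Proof.* Take the graph $G$ above with $N=|S|/2$. Let $\mathcal C$ consist of the statements in (1) and (2) of Lemma 4.1, and let $c=I(a,b|\emptyset)$. The graph has no triangles, so the lemma gives $\mathcal C\models^+c$.

In each statement of $\mathcal C$, the variables outside the conditioning set are either two non-adjacent vertices or the vertices of an induced path with one red and one blue edge. Hence $\mathcal C\subseteq\mathcal D$. By Proposition 5.4, everything that a sound $k$-ary system derives from $\mathcal C$ lies in $\mathcal D$. However, $c\notin\mathcal D$. □

## 6 Stable Statements - Complexity

We turn to arbitrary stable antecedents. Lattice exclusion needs only one unforbidden set. Under positivity, such a set must contain smaller ones, and these can be made to encode a strategy in a game.

### 6.1 Live Sets

**Definition 6.1.** A set $T\subseteq S$ is *live* for $P$ if no statement stably satisfied by $P$ forbids $T$.

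The first part of the next lemma is the soundness half of Theorem 2.4 in the form that we need. The second part uses positivity.

**Lemma 6.2.** *(1) If $P$ does not stably satisfy $I(u,v|C)$, then there is a live set $T$ with $uv\subseteq T\subseteq S-C$.*

*(2) Let $P$ be positive, and let $T$ be a live set containing distinct variables $u,v,w$. If $P$ stably satisfies $I(u,w|C)$ for some $C$ with $C\cap T\subseteq\{v\}$, then there is a live set $T'$ with $uv\subseteq T'\subseteq T-w$.*

*Proof.* For (1), choose a minimal $T$ with $uv\subseteq T\subseteq S-C$ such that $P$ violates $I(u,v|U)$, where $U=S-T$. By minimality, $I(u,v|Ux)$ holds for all $x\in T-uv$. If $T$ is not live, then $P$ stably satisfies $I(x,y|U)$ for some distinct $x,y\in T$. In each of the following cases we obtain $I(u,v|U)$, a contradiction.

- If $xy=uv$, there is nothing to prove.
- If the pairs share one element, say $x=u$, apply contraction to $I(u,v|Uy)$ and $I(u,y|U)$, and then decomposition.
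- If the pairs are disjoint, apply Studený's rule to $I(x,y|U)$, $I(x,y|Uuv)$, $I(u,v|Ux)$, and $I(u,v|Uy)$.

For (2), let $U=S-T$. Since $C\subseteq Uv$, the measure stably satisfies $I(u,w|Uv)$. If $T'$ does not exist, then by (1) it also stably satisfies $I(u,v|Uw)$. For every $D\subseteq T-uvw$, intersection gives $I(u,vw|UD)$, and hence both $I(u,v|UD)$ and $I(u,v|UDw)$. So $P$ stably satisfies $I(u,v|U)$, which forbids $T$, a contradiction. □

### 6.2 The Reduction

Deciding the truth of a formula
$$\Phi=\forall x_1\exists y_1\cdots\forall x_m\exists y_m\ \varphi,$$
with $\varphi$ in conjunctive normal form, is PSPACE-complete (Stockmeyer and Meyer [15]). We regard each clause as a set of literals.

Let $S$ consist of the $4m$ literals, two variables $p_0,q_0$, and, for each *level* $i=1,\dots,m$, seven *markers*, ordered as
$$e_i<p_i<q_i<f_i<p'_i<q'_i<g_i.$$
Put $Z_i=e_if_ig_i$ and $Z_0=\emptyset$. The *pairs* of level $i\ge1$ are $(p_i,q_i)$ and $(p'_i,q'_i)$. The only pair of level $0$ is $(p_0,q_0)$.

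Let $c_\Phi=I(p_0,q_0|\emptyset)$, and let $\mathcal C_\Phi$ consist of the following statements, where $1\le i\le m$:

- **(C1)** $I(p,q|tZ_{i-1})$, for each pair $(p,q)$ of level $i-1$ and each marker $t$ of level $i$;
- **(C2)** $I(t,t''|t'Z_{i-1})$, for all markers $t<t'<t''$ of level $i$;
- **(C3)** $I(p_i,\bar x_i|Z_i)$, $I(p'_i,x_i|Z_i)$, and $I(y_i,\bar y_i|Z_i)$;
- **(C4)** $I(p,q|KZ_m)$, for each pair $(p,q)$ of level $m$ and each clause $K$.

An *assignment of level $i$* gives truth values to $x_1,y_1,\dots,x_i,y_i$.

**Proposition 6.3.** *If $\Phi$ is true, then some walk satisfies $\mathcal C_\Phi$ but not $c_\Phi$.*

*Proof.* Fix a winning strategy for the existential player. We define a walk $\omega(\alpha)$ for each assignment $\alpha$ consistent with it. At level $m$, the walk lists the $2m$ true literals. If $\alpha$ has level $i-1<m$, let $\alpha_1$ and $\alpha_0$ extend it by making $x_i$ true and false, respectively, with $y_i$ chosen by the strategy. Put
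$$\omega(\alpha)=e_i\ \ p_i\,\omega(\alpha_1)\,q_i\ \ f_i\ \ p'_i\,\omega(\alpha_0)\,q'_i\ \ g_i.$$
The walk $\omega=p_0\,\omega(\emptyset)\,q_0$ violates $c_\Phi$.

Call the segments $p_i\,\omega(\alpha_1)\,q_i$ and $p'_i\,\omega(\alpha_0)\,q'_i$ *cells* of level $i$, and call $\omega$ itself the cell of level $0$. Any two cells of level $j$ are separated by a variable of $Z_j$. Each statement of $\mathcal C_\Phi$ has the form $I(u,v|DZ_j)$, where all occurrences of $u$ and $v$ lie in cells of level $j$. It therefore suffices to check the statement within one such cell.

A cell of level $i-1$ contains a pair of that level only as its two ends. Between them, each marker of level $i$ occurs once, in the prescribed order. This gives (C1) and (C2). A cell of level $i$ never contains both independent variables of a statement in (C3). The literals inside a cell of level $m$ satisfy $\varphi$, which gives (C4). □

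**Proposition 6.4.** *If $\Phi$ is false, then $\mathcal C_\Phi\models^+c_\Phi$.*

*Proof.* Let $P$ be a positive measure that stably satisfies $\mathcal C_\Phi$. Say that a set $T$ *supports* an assignment $\alpha$ of level $i$ if $T$ is live, contains a pair of level $i$, avoids $Z_i$, and contains no literal that $\alpha$ makes false. We prove by downward induction on the level that the existential player wins from every supported assignment.

At level $m$, (C4) forces a supporting set to contain a literal of each clause. These literals are true, so $\varphi$ is satisfied.

Now let $T$ support an assignment $\alpha$ of level $i-1$. By (C1), $T$ contains all seven markers of level $i$. By (C2), the markers of level $i$ in any live subset of $T$ form an interval of the order.

Suppose that a live subset of $T$ has an interval of at least three markers. Let $w$ be either end of the interval, $v$ the marker next to it, and $u$ the other end. By (C2), $P$ stably satisfies $I(u,w|vZ_{i-1})$. Lemma 6.2(2) then yields a smaller live set that contains $u$ and $v$ but not $w$. Its interval is the old one with $w$ removed.

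Repeating this step, we find a live set $T_1\subseteq T$ whose markers of level $i$ are exactly $p_i,q_i$. Likewise we find a live set $T_0\subseteq T$ whose markers of level $i$ are exactly $p'_i,q'_i$. Both sets avoid $Z_i$.

By (C3), $\bar x_i\notin T_1$, $x_i\notin T_0$, and neither set contains both $y_i$ and $\bar y_i$. Hence $T_1$ supports an extension of $\alpha$ with $x_i$ true, and $T_0$ supports one with $x_i$ false. By the induction hypothesis, the existential player wins from $\alpha$.

If $P$ violated $c_\Phi$, Lemma 6.2(1) would give a set supporting the empty assignment, and $\Phi$ would be true. □

**Theorem 6.5.** *Deciding whether $\mathcal C\models^+c$ is PSPACE-hard, even if all statements are elementary. Deciding whether some walk satisfies $\mathcal C$ but not $c$ is PSPACE-complete.*

*Proof.* The instance $(\mathcal C_\Phi,c_\Phi)$ is computable in polynomial time. By Propositions 6.3 and 6.4 and Corollary 3.3, the formula $\Phi$ is true if and only if $\mathcal C_\Phi\not\models^+c_\Phi$, and if and only if a falsifying walk exists. Since PSPACE is closed under complement, both problems are PSPACE-hard.

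For the upper bound, guess a walk one variable at a time. For each given statement $I(A,B|C)$, record which of $A$, $B$, and $C$ was visited most recently. The walk violates the statement exactly when it visits $A$ while the record is $B$, or conversely. This nondeterministic procedure needs only polynomial space, and Savitch's theorem [12] applies. □

## 7 Conclusion and Future Work

Strict positivity changes the logic of stable independence substantially. The finite axiomatization is lost as soon as antecedents may omit one variable. Implication becomes PSPACE-hard, and counter-models may need exponentially large domains. Walks take over the role of the semi-lattices in falsifying instances, and for nearly saturated antecedents they give a complete polynomial time solution.

We have not shown that the walk-exclusion criterion is exact for arbitrary stable antecedents. If it is, the implication problem is PSPACE-complete by Theorem 6.5. Our results do not otherwise settle its decidability. The first open case is that of antecedents omitting two variables. There, dependencies that pass through the same two variables in different orders can cancel, and splitting one vertex at a time no longer applies directly.
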